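# On Order-Independent Performance Bounds for Nonlinear Mixed $H_2/l_1$ Control

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The discrete-time mixed $H_2/l_1$ problem is studied over nonlinear controllers. The $l_1$-norm is read as the peak-to-peak gain. The $H_2$-norm is read as the normalised root mean square response to bounded, symmetric, independent and identically distributed noise of known law. For every linear plant with one regulated output and nonzero optimal $H_2$-norm, a single output feedback controller is shown to come within a factor $1+\epsilon$ of the best linear $H_2$ performance and within a constant factor of the best linear $l_1$ performance. The constant depends on $\epsilon$ and the noise, but not on the plant. For Gaussian noise truncated at three standard deviations the two factors can be $1.01$ and $4.3$. Linear time-invariant controllers admit no such constants. When the two criteria concern different outputs and the disturbance is measured, the nonlinear problem is bracketed by an $H_2/H_2$ problem, up to a square-root-logarithmic factor of sharp order in the constraint level.

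**Keywords**: Optimal control, mixed $H_2/l_1$ control, nonlinear controllers, causal transport.

## I. INTRODUCTION

A feedback loop is usually expected to keep the effect of a disturbance small on average and within safe limits at all times. For a linear time-invariant (LTI) loop these requirements are measured by the $H_2$-norm and the $l_1$-norm. Mixed $H_2/l_1$ control minimises the first under a bound on the second, and the Youla parameterisation makes this a convex problem in a free stable parameter.

Voulgaris [16] solved the single-input single-output (SISO) problem in which both norms apply to one closed-loop map. Elia and Dahleh [5] treated multi-block problems by duality. Converging upper and lower bounds that avoid zero interpolation were given in [18] and [10]. Wu, Chen and Chu [17] used such bounds to identify the dual of the SISO problem with two different maps, and their formulation is the starting point here. These works determine the trade-off between the two criteria among LTI controllers. They do not say how much of it is imposed by the plant and how much by the linearity of the controller.

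For the peak-to-peak criterion alone, nonlinear controllers bring no advantage in some problems [4] and a strict advantage in others [14]. For the mixed problem, the closest earlier work is that of Yu and Ho [19]. They blend linear state feedback designs through a static saturation of the disturbance, prove that the best blend is at least as good as the best linear design, and report numerical gains. Another approach keeps the controller linear and permits the peak constraint to fail with small probability [11]. To the author's knowledge, no plant-independent guarantee for the two criteria together has been obtained.

Such a guarantee is proved in this paper, for bounded symmetric white noise of known law. Consider a plant with one regulated output and any number of disturbances, controls and measurements. Let $\gamma_*$ and $h_*>0$ be its separately optimal LTI $l_1$- and $H_2$-norms. One nonlinear controller achieves $H_2$ performance $(1+\epsilon)h_*$ and peak-to-peak gain $C\gamma_*$, where $C$ depends only on $\epsilon$ and on the ratio of the noise amplitude to its standard deviation. The gain bound holds for every bounded disturbance. Nothing is assumed about the order, zeros or time constants of the plant. For truncated Gaussian noise the peak factor tends to $2$ as $h_*/\gamma_*\to0$, and $2$ cannot be lowered. For two different closed-loop maps and a measured disturbance, as in the model matching problem of [17], the optimum over all stable causal parameters is bracketed by a problem in which the $l_1$ constraint has become an $H_2$ constraint.

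The controller is a blend in the sense of [19], with a dynamic nonlinearity. It alters the measured signal slightly, and causally, into one that is safe for the $H_2$ design. Safe signals are plentiful by the Khatri–Šidák inequality. This use of that inequality comes from discrepancy theory, where it removes a logarithm of the dimension [6], [13]. The alteration is small by Talagrand's transport inequality [15], in its form for triangular maps [1]. A dither construction extends the argument to every bounded symmetric noise law. The results concern achievable performance, and no bound is given on the memory of the controller or the effort of computing it.

## II. Notation and mathematical preliminaries

The Euclidean norm of a vector and the Frobenius norm of a matrix are written $|\cdot|$. For a signal $w$, $\|w\|_\infty$ is the supremum of the absolute values of its entries. A transfer matrix $G=\sum_{k\ge0}G(k)\lambda^k$ is identified with its impulse response, and $l_1$ denotes those with real, absolutely summable entries. For $G\in l_1$, with rows $G_i$, put

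$$\|G\|_1=\max_i\sum_{j,k}|G_{ij}(k)|,\qquad \|G\|_2=\Big(\sum_k|G(k)|^2\Big)^{1/2},$$

$$\|G\|_{\rm row}=\max_i\|G_i\|_2,\qquad \|G\|_H=\max_{|\lambda|=1}|G(\lambda)|.$$

The norm $\|G\|_H$ bounds the $l_2$ gain of $G$. Each row satisfies $\|G_i\|_2\le\|G_i\|_H\le\|G\|_1$.

A probability density $\rho$ on $\mathbb R^n$ is called *$b$-log-concave* if $e^{|x|^2/(2b^2)}\rho(x)$ is log-concave. Products of such densities have the same property. By Prékopa's theorem [8], so has the density of $Ox$ when $O$ has orthonormal rows. In one dimension the variance is at most $b^2$ [3].

A map is *triangular* if its $i$-th output depends only on its first $i$ inputs. Symmetry always means symmetry about the origin. The next two lemmas are known. The first is due to Khatri [7] and Šidák [12].

*Lemma 1:* Let $\nu$ be a centred Gaussian measure on $\mathbb R^n$, $C$ a symmetric convex set, and $S=\{x:|c^Tx|\le s\}$. Then $\nu(C\cap S)\ge\nu(C)\nu(S)$.

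The second is due to Bogachev, Kolesnikov and Medvedev [1]. The map in it is the Knothe–Rosenblatt map.

*Lemma 2:* Let $\pi$ have a positive, twice continuously differentiable, $b$-log-concave density on $\mathbb R^n$. Let $\pi'$ be a probability measure of finite entropy relative to $\pi$. Then a Borel triangular map $\Theta$ carries $\pi$ to $\pi'$ and satisfies

$$\int|\Theta(e)-e|^2\,d\pi(e)\le 2b^2\int\log\frac{d\pi'}{d\pi}\,d\pi' .$$

## III. Nonlinear mixed $H_2/l_1$ optimisation problem

The plant is taken in model matching form,

$$z_1=T_1w-V_1u,\qquad z_2=T_2w-V_2u,\qquad y=Ww,\qquad u=\mathcal Q(y). \tag{1}$$

Here $T_1,T_2,V_1,V_2\in l_1$, $W$ is a nonzero polynomial matrix, and $z_1$ has $p$ components. A stabilisable and detectable finite dimensional plant, strictly proper from control to measurement, takes this form under an observer-based controller. The signal $y$ is then the observer residual, filtered by the common denominator of its transfer matrix. The problem of [17], with $T_2\in l_1$, is the scalar case $W=1$.

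A parameter $\mathcal Q$ is *admissible* if it is causal, Borel measurable and of finite $l_\infty$ gain. Since $u$ does not affect $y$, such a parameter keeps the loop stable. It is *regular* if

$$u(k)=\varphi\big(y(k),y(k-1),\dots,y(k-n)\big)$$

for some $n$ and some continuous $\varphi$ with $\varphi(cy)=c\varphi(y)$ for all real $c$. Regular parameters are admissible. For a finite dimensional plant they give time-invariant controllers of finite order.

*The noise* is a disturbance whose entries $w_j(k)$ are independent copies of a symmetric random variable $X$, with $\operatorname{ess\,sup}|X|=1$ and variance $\sigma^2$. Define

$$J_1=\sup_{0<\|w\|_\infty<\infty}\frac{\|z_1\|_\infty}{\|w\|_\infty},\qquad 
J_2^2=\limsup_{N\to\infty}\frac1{\sigma^2N}\sum_{k=0}^{N-1}E|z_2(k)|^2, \tag{2}$$

where the expectation refers to the noise. For a regular parameter, the normalisation of the noise amplitude is immaterial.

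A linear parameter $Q\in l_1$ gives the closed-loop maps

$$\Psi=T_1-V_1QW,\qquad \Phi=T_2-V_2QW,$$

and then $J_1=\|\Psi\|_1$ and $J_2=\|\Phi\|_2$. The maps belonging to a second parameter $Q_0$ are written $\Psi_0$ and $\Phi_0$. Three optimal values will be compared:

$$\begin{aligned}
\mu(\gamma)&=\inf\{\|\Phi\|_2^2: Q\in l_1,\ \|\Psi\|_1\le\gamma\},\\
\mu_{\rm nl}(\gamma)&=\inf\{J_2^2:\mathcal Q\text{ admissible},\ J_1\le\gamma\},\\
\mu_2(\beta)&=\inf\{\|\Phi\|_2^2: Q\in l_1,\ \|\Psi\|_{\rm row}\le\beta\}.
\end{aligned} \tag{3}$$

The noise is said to be of *type $(a,b)$* if there is a symmetric random variable $\xi$, independent of $X$, such that $X+\xi$ has a $b$-log-concave density vanishing outside $[-a,a]$. The variable $\xi$ is called the dither. Necessarily $b\ge\sigma$. Three examples follow.

- Gaussian noise conditioned to lie within $c$ standard deviations is of type $(1,1/c)$, with $\xi=0$.
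- Uniform noise is of type $(2,2)$, since an independent copy of $X$ makes the density triangular.
- Binary noise is of type $(4,4)$, with $\xi$ the sum of independent uniform variables on $[-1,1]$ and $[-2,2]$.

A dither with absolute constants is now constructed for an arbitrary $X$. Let $\Lambda(\theta)=\log Ee^{\theta X}$, and let $E_\theta$ refer to the law of $X$ reweighted by $e^{\theta X-\Lambda(\theta)}$. This law has variance $\Lambda''(\theta)$ and mean $\Lambda'(\theta)$, and the mean increases from $-1$ to $1$.

Working outwards symmetrically from $0$, cut the real line into consecutive closed intervals $I_j$, of lengths $d_j$, such that $\Lambda'$ increases by $1/d_j$ over $I_j$. Then $d_j\ge1$ and $\sum_j1/d_j\le2$. The function

$$r(\theta)=\min_j\max\{d_j,\operatorname{dist}(\theta,I_j)\}$$

is even, $1$-Lipschitz and at least $1$. Also $\int r^{-2}\le\sum_j5/d_j\le10$.

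Put $R=r(\theta)/2$. Each $I_j$ meeting $(\theta-R,\theta+R)$ has $d_j\ge2R$, so at most two of them do. Hence

$$\Lambda(\theta+R)+\Lambda(\theta-R)-2\Lambda(\theta)\le R\big(\Lambda'(\theta+R)-\Lambda'(\theta-R)\big)\le1 .$$

The left side equals $\log E_\theta\cosh\big(R(X-X')\big)$, where $X'$ is an independent copy under the reweighted law. It is therefore at least $\log(1+R^2\Lambda''(\theta))$. Thus $\Lambda''\le7/r^2$, and the function $s=21/r$ satisfies

$$\Lambda''\le s^2/63,\qquad s\le21,\qquad \int s^2\le4410. \tag{4}$$

The map $U(\theta)=\int_0^\theta s^2$ is an increasing bijection of $\mathbb R$ onto an interval $(-\alpha,\alpha)$, with $\alpha\le2205$. Let $f$ be the even probability density on this interval for which $(\log f)'(U(\theta))=-\theta$, extended by zero.

Fix $\theta$ and write $s_0=s(\theta)$. Let $f_\theta(x)$ be $e^{\theta x}f(x)$, scaled to equal $1$ at its maximum $U(\theta)$. For real $\tau$ put $q=s_0|\tau|$ and $\varrho=s_0/s(\theta+\tau)$. The Lipschitz property gives $|\varrho-1|\le q/21$. Regarding $\varrho$ as a function of $q$ for each sign of $\tau$, one has at the point $U(\theta+\tau)$

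$$f_\theta=\exp\Big(-\int_0^q \frac{q'\,dq'}{\varrho(q')^2}\Big),\qquad f_\theta'=-\tau f_\theta,\qquad s_0^2f_\theta''=(q^2-\varrho^2)f_\theta. \tag{5}$$

For $q\ge2$ one has $q/\varrho^2\ge3/q$, and so $f_\theta\le(2/q)^3$. It follows that $f$ and its first two derivatives tend to zero at $\pm\alpha$, so $f\in C^2(\mathbb R)$. It also follows that $s_0^2f_\theta''\le4$ everywhere.

For $q\le1/2$, (5) gives $s_0^2f_\theta''\le-0.6$. These values of $q$ cover every point within $0.47s_0$ of $U(\theta)$, because $|U(\theta+\tau)-U(\theta)|=s_0\int_0^q\varrho^{-2}$. The two bounds on $f_\theta''$ imply

$$s_0^2f_\theta''\big(U(\theta)+z\big)\le-0.6+21z^2/s_0^2\qquad\text{for all }z\in\mathbb R. \tag{6}$$

Let $\xi$ have density $f$, and let $\rho$ be the density of $X+\xi$. Then $e^{\theta x}\rho(x)$ is a constant multiple of $g(x)=E_\theta f_\theta(x-X)$, and $g\le1$. At $x=U(\theta)+\Lambda'(\theta)$, (4) and (6) give

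$$s_0^2g''(x)\le-0.6+1/3<-1/4 .$$

In particular $g(x)>0$, and $(\log\rho)''(x)\le g''(x)/g(x)\le-42^{-2}$. As $\theta$ varies, $x$ runs through $(-\alpha-1,\alpha+1)$, outside which $\rho$ vanishes. This proves the following lemma, whose constants have not been optimised.

*Lemma 3:* Every symmetric noise with $\operatorname{ess\,sup}|X|=1$ is of type $(2206,42)$.

## IV. A finite dimensional problem and the resulting controller

Let $x\in\mathbb R^n$ be random, with an even $b$-log-concave density $\rho$ vanishing outside $[-a,a]^n$. Given $t\ge2$ and vectors $c_1,\dots,c_m$ of length at most one, define

$$K=\{x\in[-a,a]^n:\ |c_j^Tx|\le bt,\ j=1,\dots,m\}. \tag{7}$$

Let $A$ be a nonzero matrix with $n$ columns. The entries of $Ax$ are observed one at a time, and each may be altered on arrival. The problem is to end in $AK$ with certainty while altering little.

Let $\nu$ be the centred Gaussian measure of covariance $b^2I$. The density of $x$ relative to $\nu$ is even and log-concave, so it is an integral of indicators of symmetric convex sets. Applying Lemma 1 repeatedly to each of these sets gives

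$$P(x\in K)\ge P(|\zeta|\le t)^m,$$

where $\zeta$ is standard normal. For $t\ge2$ one has $P(|\zeta|>t)\le\frac12e^{-t^2/2}$. Hence

$$-\log P(x\in K)\le me^{-t^2/2}. \tag{8}$$

Apply the Gram–Schmidt process to the rows of $A$ in their given order, skipping dependent rows. This gives $A=BO$ and $O=DA$, where $O$ has orthonormal rows. If the first $i$ rows of $A$ have rank $n_i$, then row $i$ of $B$ uses only the first $n_i$ columns, and the first $n_i$ rows of $D$ use only the first $i$ columns. Consequently $y\mapsto B\Theta(Dy)$ is triangular whenever $\Theta$ is.

The vector $e=Ox$ has a $b$-log-concave density $\rho_e$. Choose a compact set $K'\subset K$ in the interior of $\{\rho>0\}$, with probability close to that of $K$. Let $\pi'$ be the law of $e$ given $x\in K'$. It is carried by $OK'$, and its density is at most $\rho_e/P(x\in K')$.

Let $\pi_\tau$ be the law of $e+\tau\zeta$, with $\zeta$ now an independent standard normal vector. Its density is smooth and positive, and it is $\sqrt{b^2+\tau^2}$-log-concave by Prékopa's theorem. The density $\rho_e$ is continuous and positive near $OK'$, so the density of $\pi_\tau$ converges to it uniformly on $OK'$ as $\tau\to0$. Therefore

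$$\log\frac{d\pi'}{d\pi_\tau}\le-\log P(x\in K')+o(1).$$

By (8) and Lemma 2, for suitable $K'$ and $\tau$ there is a triangular map $\Theta$, with values in $OK$ Lebesgue almost everywhere, such that

$$E|\Theta(e+\tau\zeta)-e-\tau\zeta|^2\le2b^2me^{-t^2/2}+1. \tag{9}$$

Put

$$\bar\Theta(e)=\tfrac12E_\zeta\big[\Theta(e+\tau\zeta)-\Theta(-e+\tau\zeta)\big].$$

This map is continuous, odd and triangular. All its values lie in the compact symmetric convex set $OK$. By Jensen's inequality and the symmetry of $e$, the right side of (9) also bounds $E|\bar\Theta(e)-e|^2$. The map $F(y)=B\bar\Theta(Dy)$ takes values in $AK$, and

$$F(Ax)=Ax+A\delta,\qquad \delta=O^T\big(\bar\Theta(e)-e\big).$$

Finally, let $w\in\mathbb R^n$ consist of noise samples, and take $x=w+\xi$ with independent dithers. Replace $F(y)$ by $E_\xi F(y+A\xi)$ and $\delta$ by $E[\delta\mid w]$. The properties of $F$ are preserved, and $E|\delta|^2$ does not increase. Since $E\xi=0$, the following lemma results.

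*Lemma 4:* Let $w\in\mathbb R^n$ consist of independent samples of a noise of type $(a,b)$, and let $A$, $K$ and $t$ be as above. There is a continuous, odd, triangular map $F$, all of whose values lie in $AK$, such that

$$F(Aw)=Aw+A\delta(w),\qquad E|\delta(w)|^2\le2b^2me^{-t^2/2}+1 .$$

The lemma is now applied to (1) on long blocks. Fix $Q_0,Q\in l_1$ and $t\ge2$. The control will be

$$u=Q_0y+(Q-Q_0)v, \tag{10}$$

where $v$ is an altered version of $y$. With $G_i=V_i(Q_0-Q)$ for $i=1,2$,

$$z_1=\Psi_0w+G_1v,\qquad z_2=\Phi w+G_2(v-y), \tag{11}$$

$$G_1W=\Psi-\Psi_0,\qquad G_2W=\Phi-\Phi_0.$$

It is convenient to use bounded two-sided signals. The map $y\mapsto v$ will have finite memory and finite gain, and all the linear maps lie in $l_1$. Starting the noise at time zero therefore changes $z_2(k)$ by an amount that tends uniformly to zero as $k\to\infty$.

Let $d$ be the degree of $W$, and let $N=L^2$ for a large integer $L$. Consider signals $x$ supported on $[-d,N)$. Let $Ax$ list the entries of $Wx$ on $[0,N)$ in time order. Let $K$ consist of those $x$ for which

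$$\|x\|_\infty\le a,\qquad |(\Psi x)_i(k)|\le bt\|\Psi\|_{\rm row}\quad(1\le i\le p,\ 0\le k<N).$$

This has the form (7) with $m=pN$. Let $F$ be given by Lemma 4.

Choose a nonzero row $W_{i_0}$ of $W$ and an integer $M$. For the block $[jN,(j+1)N)$, estimate the size of the disturbance by

$$r_j=\frac{1}{\|W_{i_0}\|_1}\max_{jN-M\le k<jN}|y_{i_0}(k)|.$$

Always $r_j\le\|w\|_\infty$. Let $\chi_0(k)=\min\{1,k/L,(N-k)/L\}$ on $[0,N]$, and let it be zero elsewhere. Put $\chi_j(k)=\chi_0(k-jN)$. With $y^{(j)}$ the restriction of $y$ to block $j$, define on that block

$$v=\chi_j\,r_jF\big(y^{(j)}/r_j\big), \tag{12}$$

taking $v=0$ if $r_j=0$. This rule is causal because $F$ is triangular. It is continuous and homogeneous because $F$ is continuous, bounded and odd.

The tapers $\chi_j$ nearly commute with any $G\in l_1$. For arbitrary signals $g_j$,

$$\sum_j\big(G(\chi_jg_j)-\chi_jGg_j\big)(k)=\sum_{i\ge0}G(i)\sum_j\big(\chi_j(k-i)-\chi_j(k)\big)g_j(k-i). \tag{13}$$

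For given $i$ and $k$, at most two indices $j$ contribute to the inner sum. Each has a coefficient of modulus at most $\min\{1,i/L\}$. Put

$$\eta_L(G)=\sum_{i\ge0}\min\{1,i/L\}\sum_{l,l'}|G_{ll'}(i)|,$$

which tends to zero as $L\to\infty$.

Consider first an arbitrary bounded $w$. Since $F$ takes values in $AK$, (12) gives $v=\sum_jr_j\chi_jWx_j$, where each $x_j$ is an element of $K$ shifted by $jN$. On block $j$, the entries of $G_1Wx_j=\Psi x_j-\Psi_0x_j$ are at most $bt\|\Psi\|_{\rm row}+a\|\Psi_0\|_1$ in modulus. Also $\|Wx_j\|_\infty\le a\|W\|_1$. By (11) and (13),

$$\|z_1\|_\infty\le\Big((1+a)\|\Psi_0\|_1+bt\|\Psi\|_{\rm row}+2a\|W\|_1\eta_L(G_1)\Big)\|w\|_\infty . \tag{14}$$

This holds for every $M$.

Next let $w$ be the noise. For a random signal whose law is invariant under a shift by $N$, put

$$\|z\|_{\rm av}^2=\frac1N\sum_{k=0}^{N-1}E|z(k)|^2 .$$

This seminorm is unchanged by any time shift. Suppose for the moment that every $r_j$ is replaced by $1$. By Lemma 4,

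$$v-y=\Big(\sum_j\chi_j-1\Big)y+\sum_j\chi_jW\delta_j. \tag{15}$$

Here $\delta_j$ is supported on $[jN-d,(j+1)N)$, it is the same function of the noise for every block, and

$$\frac1NE|\delta_j|^2\le\Delta^2:=2b^2pe^{-t^2/2}+\frac1N.$$

The first term of (15) is bounded and is nonzero at fewer than $2L$ times per block. Its image under $G_2$ therefore has seminorm $O(L^{-1/2})$.

The image of the second term is $\sum_j\chi_j(\Phi-\Phi_0)\delta_j$ plus an error of the form (13). The tapers have disjoint supports, so the former has seminorm at most $\|\Phi-\Phi_0\|_H\Delta$. For the error, note that

$$\frac1N\sum_{k=0}^{N-1}\sum_jE|(W\delta_j)(k)|^2=\frac1N\sum_kE|(W\delta_0)(k)|^2\le\|W\|_H^2\Delta^2 .$$

The inner sum in (13) thus has seminorm at most $\sqrt2\min\{1,i/L\}\|W\|_H\Delta$, and the error has seminorm at most $\sqrt2\,\eta_L(G_2)\|W\|_H\Delta$. Since $\|\Phi w\|_{\rm av}=\sigma\|\Phi\|_2$, it follows that

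$$\|z_2\|_{\rm av}\le\sigma\|\Phi\|_2+b\sqrt{2p}\,e^{-t^2/4}\|\Phi-\Phi_0\|_H+o(1)\qquad(L\to\infty). \tag{16}$$

Now fix a large $L$ and restore the $r_j$. The essential supremum of $|y_{i_0}(k)|$ is $\|W_{i_0}\|_1$, and samples spaced $d+1$ apart are independent. Hence $r_j\to1$ almost surely as $M\to\infty$. By continuity of $F$ and bounded convergence, a large $M$ makes the resulting change in $\|v-y\|_{\rm av}$ and $\|z_2\|_{\rm av}$ as small as desired.

The rule (12) has period $N$. Average it over the $N$ possible positions of the block boundaries. The averaged rule is time-invariant, and (14) persists by convexity. Its output $z_2$ is stationary. By Jensen's inequality, its value of $E|z_2(0)|^2$ is at most the value of $\|z_2\|_{\rm av}^2$ for the periodic rule.

Lastly, replace the two linear filters in (10) by long truncations. This changes $J_1$ and $J_2$ arbitrarily little and makes the parameter regular. The construction is summarised as follows.

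*Proposition 1:* Let the noise be of type $(a,b)$. For all $Q_0,Q\in l_1$, $t\ge2$ and $\eta>0$, some regular parameter achieves

$$J_1\le(1+a)\|\Psi_0\|_1+bt\|\Psi\|_{\rm row}+\eta,$$

$$J_2\le\|\Phi\|_2+\frac b\sigma\sqrt{2p}\;e^{-t^2/4}\,\|\Phi-\Phi_0\|_H+\eta .$$

## V. The performance of nonlinear mixed $H_2/l_1$ controllers

Proposition 1 does not involve $\|\Psi\|_1$. It still involves $\|\Phi-\Phi_0\|_H$, which is large if the design $Q$ has a sharp resonance. This dependence is removed by multiplying by an outer function, a standard device in the theory of Hardy spaces (see, for example, [2]).

Let $0<\epsilon\le1$, and let $\gamma,\kappa,\beta,h$ be positive numbers with

$$\|\Psi_0\|_1\le\gamma,\qquad\|\Phi_0\|_H\le\kappa,\qquad\|\Psi\|_{\rm row}\le\beta,\qquad\|\Phi\|_2\le h\le\kappa. \tag{17}$$

Put $R=2\kappa/\epsilon$. By the Wiener–Lévy theorem, the function $\log(1+|\Phi|^2/R^2)$ on the unit circle has absolutely summable Fourier coefficients $c_k=c_{-k}\in\mathbb R$. Hence

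$$\Omega=\exp\Big(-\frac{c_0}2-\sum_{k\ge1}c_k\lambda^k\Big)$$

lies in $l_1$, and $|\Omega|^2=(1+|\Phi|^2/R^2)^{-1}$ on the circle. It follows that $|\Omega|\le1$, that $|\Omega\Phi|\le R$, and that

$$\|1-\Omega\|_2^2\le2-2e^{-c_0/2}\le c_0\le h^2/R^2 .$$

The parameter $Q'=Q_0+\Omega(Q-Q_0)$ has closed-loop maps $\Psi'=\Omega\Psi+(1-\Omega)\Psi_0$ and $\Phi'=\Omega\Phi+(1-\Omega)\Phi_0$. Therefore

$$\|\Psi'\|_{\rm row}\le\beta+\frac{\epsilon h\gamma}{2\kappa},\qquad\|\Phi'\|_2\le\Big(1+\frac\epsilon2\Big)h,\qquad\|\Phi'-\Phi_0\|_H\le R+\kappa\le\frac{3\kappa}\epsilon .$$

Apply Proposition 1 to $Q_0$ and $Q'$, with

$$t=2\sqrt{\log\frac{9b\sqrt p\,\kappa}{\sigma\epsilon^2h}}>2.$$

The middle term in the bound on $J_2$ is then at most $\sqrt2\,\epsilon h/3$, which is strictly less than $\epsilon h/2$. Lowering $t$ slightly leaves room for $\eta$ in both bounds, and gives the next proposition.

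*Proposition 2:* Let the noise be of type $(a,b)$, let (17) hold, and let $0<\epsilon\le1$. Then some regular parameter achieves $J_2\le(1+\epsilon)h$ and

$$J_1\le(1+a)\gamma+b\Big(2\beta+\frac{\epsilon h\gamma}\kappa\Big)\sqrt{\log\frac{9b\sqrt p\,\kappa}{\sigma\epsilon^2h}} .$$

There is a converse when $W=I$. Suppose that $\|\Psi_0\|_1<\gamma$. Take any admissible parameter with $J_1\le\gamma$, driven by the noise from time zero. Define its linear part at time $k$ by

$$q_k=\sigma^{-2}\sum_{i=0}^kE\big[u(k)w(k-i)^T\big]\lambda^i,$$

with $q_k=0$ for $k<0$. By Bessel's inequality, $\|q_k\|_2$ is bounded in $k$. Since $u(k)$ is independent of later noise, the linear part of $z_\ell(k)$, for $\ell=1,2$, is

$$\sum_{i=0}^kT_\ell(i)\lambda^i-\sum_{j\ge0}V_\ell(j)\lambda^jq_{k-j}. \tag{18}$$

Let $\bar Q_N=N^{-1}\sum_{k=0}^{N-1}q_k$. The mean of $q_{k-j}$ over $0\le k<N$ differs from $\bar Q_N$ by $O(\min\{1,j/N\})$ in $\|\cdot\|_2$. The mean of (18) is therefore $T_\ell-V_\ell\bar Q_N+o(1)$ in that norm. Bessel's inequality and convexity now give

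$$\|T_1-V_1\bar Q_N\|_{\rm row}\le\gamma/\sigma+o(1),\qquad\|T_2-V_2\bar Q_N\|_2\le J_2+o(1).$$

Since $\|\Psi_0\|_{\rm row}<\gamma/\sigma$, a convex combination with $Q_0$, of vanishing weight, removes the first $o(1)$. Hence $\mu_2(\gamma/\sigma)\le\mu_{\rm nl}(\gamma)$.

In the other direction, put $\kappa=\|\Phi_0\|_H$ and $h=\mu_2(\gamma/\sigma)^{1/2}$, and suppose that $h>0$. Feasibility of $Q_0$ gives $h\le\kappa$. The infimum defining $h$ may not be attained, so apply Proposition 2 with $\beta=\gamma/\sigma$ and with $(1+\theta)h$, $(1+\theta)\kappa$, $0.96\epsilon$ in place of $h$, $\kappa$, $\epsilon$. Since $9/0.96^2<10$, a small $\theta>0$ yields the following result.

*Proposition 3:* Let $W=I$ and let the noise be of type $(a,b)$. Suppose that $\|\Psi_0\|_1<\gamma$, that $h=\mu_2(\gamma/\sigma)^{1/2}>0$, and that $0<\epsilon\le1$. Put $\kappa=\|\Phi_0\|_H$ and

$$C=1+a+(2+\epsilon)\frac b\sigma\sqrt{\log\frac{10b\sqrt p\,\kappa}{\sigma\epsilon^2h}} .$$

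Then

$$(1+\epsilon)^{-2}\mu_{\rm nl}(C\gamma)\le\mu_2(\gamma/\sigma)\le\mu_{\rm nl}(\gamma). \tag{19}$$

The order of $C$ in $\kappa/h$ is sharp, already in the SISO class of [17]. For $n$ a power of two, let $P_n$ be the normalised Rudin–Shapiro polynomial [9]. It has $n$ coefficients $\pm n^{-1/2}$, and $\|P_n\|_H\le\sqrt2$. For $0<h\le1$ take

$$T_1=0,\quad V_1=1,\quad T_2=h+\lambda P_n,\quad V_2=\lambda,\quad Q_0=0,\quad\gamma=\sigma.$$

Then $\mu_2(\gamma/\sigma)=h^2$ and $1\le\kappa\le3$. The condition $J_1\le C\gamma$ forces $|u(k)|\le C\sigma$ under the noise. Also $z_2(k)=hw(k)+(P_nw-u)(k-1)$, and these two terms are independent. By the central limit theorem,

$$\liminf_{n\to\infty}\mu_{\rm nl}(C\gamma)\ge E(|\zeta|-C)_+^2 .$$

The left inequality of (19), for all $n$, therefore requires $C\ge(2-o(1))\sqrt{\log(\kappa/h)}$ as $h\to0$.

In the same example, a linear parameter with $\|Q\|_1\le C\gamma$ has

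$$\|\Phi\|_2\ge\langle P_n-Q,P_n\rangle\ge1-C\gamma/\sqrt n.$$

With $C$ as in Proposition 3, this gives $\liminf_n\mu(C\gamma)\ge1$, while $\mu_{\rm nl}(C\gamma)\le4h^2$. The ratio of the linear to the nonlinear optimum, at one and the same constraint level, is thus unbounded over this class.

It remains to treat a single scalar regulated output $z_1=z_2$, with $W$ arbitrary. Now $\Psi=\Phi$ is one row. Define

$$\gamma_*=\inf_{Q\in l_1}\|\Psi\|_1,\qquad h_*=\inf_{Q\in l_1}\|\Psi\|_2\le\gamma_* ,$$

and suppose that $h_*>0$. For a row, $\|\Phi_0\|_H\le\|\Psi_0\|_1$. Choosing $Q_0$ and $Q$ nearly optimal for the two separate problems therefore gives (17) with

$$\gamma=\kappa=(1+\theta)\gamma_*,\qquad\beta=h=(1+\theta)h_*.$$

Proposition 2, with $0.96\epsilon$ in place of $\epsilon$ and $\theta$ small, provides a regular parameter with

$$J_2\le(1+\epsilon)h_*,\qquad J_1\le(1+a)\gamma_*+(2+\epsilon)\,b\,h_*\sqrt{\log\frac{10b\gamma_*}{\sigma\epsilon^2h_*}} . \tag{20}$$

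The last term increases with $h_*$ on $(0,\gamma_*]$. Hence

$$J_1\le\Big(1+a+(2+\epsilon)\,b\sqrt{\log\frac{10b}{\sigma\epsilon^2}}\Big)\gamma_* . \tag{21}$$

For Gaussian noise truncated at three standard deviations, $a=1$, $b=1/3$ and $b/\sigma<1.014$. With $\epsilon=0.01$, the factor in (21) is less than $4.3$.

To see the limits of these bounds, take an integer $n\ge2$ and the plant

$$z_1=z_2=w_0-u,\qquad y=w_0+n^{-3}\sum_{j=1}^{n^4}w_j. \tag{22}$$

A linear parameter gives

$$\|\Psi\|_1=\|1-Q\|_1+n\|Q\|_1,\qquad\|\Psi\|_2^2=\|1-Q\|_2^2+n^{-2}\|Q\|_2^2.$$

So $\gamma_*=1$ and $h_*=(n^2+1)^{-1/2}$. If $Q(0)\ge1/2$, then $\|\Psi\|_1\ge n\gamma_*/2$. Otherwise $\|\Psi\|_2>1/2>nh_*/2$.

Now take any admissible parameter for (22) with $J_1\le c<2$. Suppose that a noise path has $|y(k)|\le n-1$. Change it at time $k$ only, by setting $w_0(k)=\pm1$ and $w_j(k)=(y(k)\mp1)/n$ for $j\ge1$. Both new paths have norm one and produce the same $y$. Hence $|\pm1-u(k)|\le c$ for both signs, which means that $|u(k)|\le c-1$. By Chebyshev's inequality, $|y(k)|>n-1$ has probability at most $2/(n-1)^2$. Consequently

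$$\sigma^2J_2^2\ge E\big(|X|+1-c\big)_+^2-\frac{8}{(n-1)^2}.$$

The first term on the right is positive and independent of $n$, whereas $h_*\to0$.

Together with Lemma 3, these calculations establish the main result.

*Proposition 4:* Consider plants (1) with one scalar regulated output $z_1=z_2$ and $h_*>0$, under any noise as defined in Section III.

(i) If the noise is of type $(a,b)$ and $0<\epsilon\le1$, then every such plant has a regular parameter satisfying (20) and (21). One may always take $(a,b)=(2206,42)$. Thus $J_2\le(1+\epsilon)h_*$ and $J_1\le C\gamma_*$ hold together, with $C$ depending only on $\epsilon$ and $\sigma$. For Gaussian noise truncated at three standard deviations, $J_2\le1.01h_*$ and $J_1\le4.3\gamma_*$ hold together.

(ii) For every constant $c$, there is such a plant on which no LTI parameter achieves both $J_1\le c\gamma_*$ and $J_2\le ch_*$.

(iii) For every $c<2$, there is a sequence of such plants, with $h_*/\gamma_*\to0$, along which $\mu_{\rm nl}(c\gamma_*)/h_*^2\to\infty$. For noise of type $(1,b)$, including every truncated Gaussian noise, the coefficient $1+a=2$ in (20) is therefore the least possible.

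## VI. Conclusions

With one regulated output and bounded symmetric white noise, the conflict between the $H_2$ and $l_1$ criteria can be arbitrarily severe for LTI controllers. A time-invariant nonlinear controller reduces it to a factor that does not depend on the plant. Its two linear ingredients come from the separate $H_2$ and $l_1$ problems. With two different outputs and a measured disturbance, an $H_2/H_2$ problem describes the nonlinear optimum up to the factor in Proposition 3. It is not settled here whether the coefficient $2$ is attainable for every noise law, whether it can be lowered when the disturbance is measured, or how small the memory of the controller can be made.

## REFERENCES

[1] V.I. Bogachev, A.V. Kolesnikov and K.V. Medvedev, Triangular transformations of measures, *Sbornik: Mathematics* 196 (2005) 309–335.

[2] J. Bourgain, New Banach space properties of the disc algebra and $H^\infty$, *Acta Mathematica* 152 (1984) 1–48.

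[3] H.J. Brascamp and E.H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, *J. Functional Analysis* 22 (1976) 366–389.

[4] M.A. Dahleh and J.S. Shamma, Rejection of persistent bounded disturbances: nonlinear controllers, *Systems and Control Letters* 18 (1992) 245–252.

[5] N. Elia and M.A. Dahleh, Controller design with multiple objectives, *IEEE Trans. Automatic Control* 42 (1997) 596–613.

[6] E.D. Gluskin, Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces, *Mathematics of the USSR-Sbornik* 64 (1989) 85–96.

[7] C.G. Khatri, On certain inequalities for normal distributions and their applications to simultaneous confidence bounds, *Annals of Mathematical Statistics* 38 (1967) 1853–1867.

[8] A. Prékopa, On logarithmic concave measures and functions, *Acta Sci. Math. (Szeged)* 34 (1973) 335–343.

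[9] W. Rudin, Some theorems on Fourier coefficients, *Proc. American Mathematical Society* 10 (1959) 855–859.

[10] M.V. Salapaka, M. Khammash and M. Dahleh, Solution of MIMO $H_2/l_1$ problem without zero interpolation, *SIAM J. Control and Optimization* 37 (1999) 1865–1873.

[11] G. Schildbach, P. Goulart and M. Morari, Linear controller design for chance constrained systems, arXiv:1412.2795, 2014.

[12] Z. Šidák, Rectangular confidence regions for the means of multivariate normal distributions, *J. American Statistical Association* 62 (1967) 626–633.

[13] J. Spencer, Six standard deviations suffice, *Trans. American Mathematical Society* 289 (1985) 679–706.

[14] A.A. Stoorvogel, Nonlinear $L_1$ optimal controllers for linear systems, *IEEE Trans. Automatic Control* 40 (1995) 694–696.

[15] M. Talagrand, Transportation cost for Gaussian and other product measures, *Geometric and Functional Analysis* 6 (1996) 587–600.

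[16] P. Voulgaris, Optimal $H_2/l_1$ control via duality theory, *IEEE Trans. Automatic Control* 40 (1995) 1881–1888.

[17] J. Wu, S. Chen and J. Chu, On the dual of a mixed $H_2/l_1$ optimisation problem, *Int. J. Automation and Computing* 3 (2006).

[18] J. Wu and J. Chu, Approximation methods of scalar mixed $H_2/l_1$ problems for discrete-time systems, *IEEE Trans. Automatic Control* 44 (1999) 1869–1874.

[19] J. Yu and D. Ho, Achieving performance and safety in large scale systems with saturation using a nonlinear system level synthesis approach, arXiv:2006.12766, 2020.
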